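\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\Hess}{Hess}

\title{Sharp averaging errors for contracting systems\\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the averaging error can be for a $T$-periodic system $\dot x=\epsilon f(x,t)$ on a complete Riemannian manifold, when $f$ has norm at most $V$ and contracts at rate $\lambda>0$ on a convex forward invariant set. No other bound on the derivatives of $f$ is given. Put $a=\epsilon TV^2/(2\pi\lambda)$. Over all manifolds of sectional curvature at most $\kappa/a$, the worst error in the limit $t\to\infty$ is $(G(\kappa)+o(1))\sqrt a$ as $\epsilon\lambda T\to0$. The function $G$ is explicit: $G(0)=1$, $G(\kappa)=\sqrt\kappa$ for $\pi/2\le\kappa\le\pi$, and $G(\kappa)=\sqrt\pi$ for $\pi\le\kappa\le\infty$. Curvature can therefore increase this error by the factor $\sqrt\pi$, and by no more. For $\kappa\le\pi$ the same formula gives the worst error over the whole infinite time interval; for $\kappa>\pi$ that error is determined within a factor of two. The lower bounds come from rotating screw motions on three dimensional space forms. In particular, on every compact manifold of dimension at least three, the $O(\epsilon)$ infinite horizon estimate known for a fixed vector field is not uniform over this class, and the best uniform bound is $(1+o(1))\sqrt a$.
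\end{abstract}

\section{Introduction}

Averaging replaces a system with a $T$-periodic right hand side,
\begin{equation}\label{sys}
\dot x(t)=\epsilon f(x(t),t),
\end{equation}
by the time-invariant system
\begin{equation}\label{avg}
\dot y(t)=\epsilon\hat f(y(t)),\qquad \hat f(y)\doteq\frac1T\int_0^Tf(y,s)\,ds .
\end{equation}
For a fixed smooth $f$, solutions with the same initial state stay within $O(\epsilon)$ of each other for times of order $1/\epsilon$. Near an exponentially stable equilibrium of \eqref{avg} they do so for all time, see \cite{SVM}.

Taringoo, Ne\v si\'c, Tan and Dower \cite[Theorems 4 and 5]{TNTD} carried these two estimates over to Riemannian manifolds. A finite horizon version for circle bundles is given in \cite{AD}. The constants in \cite{TNTD} involve derivatives of $f$. They also involve the manifold, through compactness or through a local comparison of the metric with a Euclidean one. In this paper we ask how much of this dependence can be removed, and what the best estimate is once it has been removed.

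We study the question for contracting systems on convex sets \cite{LS,SB}, that is, for systems whose flows shrink distances exponentially without overshoot. The only data are a bound $V$ on the norm of $f$ and the contraction rate $\lambda$. If any overshoot is allowed, such data give no error bound tending to zero (Section \ref{ex2}). In linear spaces, averaging under one-sided Lipschitz conditions is treated in \cite{DS,DKQ}, and errors of the order of the square root of a time step are familiar from the theory of contraction semigroups \cite{CL}. We claim no novelty for that order as an upper bound in flat space. Margaliot and Coogan \cite{MC} bound the distance from the periodic solution of a contracting system in $\R^n$ to a given point. In terms of our data their bound is $V/\lambda$, and they prove decay at high frequency for additive inputs. In curved spaces the closest results known to us are the Trotter--Kato formulas of \cite{CM,OP}. These concern gradient flows, and they rest on variational inequalities of the kind supplied by an upper curvature bound.

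Our main result, Theorem \ref{main}, gives the worst error with its exact constant and its exact dependence on curvature. Let $a=\epsilon TV^2/(2\pi\lambda)$, and let the manifold range over all complete manifolds of sectional curvature at most $K$. As $\epsilon\lambda T\to0$ with $Ka$ fixed, the largest possible value of $\limsup_{t\to\infty}d(x(t),y(t))$ is asymptotic to the number $D$ given by
\begin{equation}\label{law}
\begin{cases}
D\sn_K(D)=a, & Ka\le\pi/2,\\
D=a\sqrt K, & \pi/2\le Ka\le\pi,\\
D=\sqrt{\pi a}, & \pi\le Ka\le\infty .
\end{cases}
\end{equation}
Here $\sn_K$ is the generalized sine and the smallest positive root is meant. The last line includes the case of no curvature bound at all. For $Ka\le\pi$ the same law holds for the supremum of the error over all times. For $Ka>\pi$ we determine that supremum only within a factor of two. The extremal examples require dimension at least three. They depend on $\epsilon$, as they must, since the error for a fixed $f$ is $O(\epsilon)$.

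The curvature-free bound follows \cite[Theorem 3]{TNTD} in estimating a distance by the length of a curve carried by a family of flows. The family used here is different: the points of a minimizing geodesic are released at different phases of the period, so that integration along the geodesic performs the averaging. The bound under a curvature hypothesis doubles the time variable, in the manner of \cite{CL,Kuz}, and applies Rauch's theorem at a point between the two solutions. The matching examples are screw motions whose axis rotates with the forcing.

Section 2 fixes the setting. Section 3 proves the bounds that hold on every complete manifold and tests one of them on $SO(3)$. Section 4 states the main theorem and proves the upper bound under a curvature hypothesis. Section 5 constructs the extremal systems and transfers them to a given manifold.

\section{Preliminaries}

Throughout, $(M,g)$ is a connected, complete, finite dimensional Riemannian manifold, and $f$ is a smooth time-varying vector field on $M$ with period $T$. We use the first variation formula, the Gauss lemma, Rauch's comparison theorem and the basic properties of Killing fields as found in \cite{dC,Pet}. Table \ref{tab} lists the notation.

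\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\hline\hline
Symbol & Meaning\\ \hline
$\ip{\cdot}{\cdot}$, $|\cdot|$, $d$, $\nabla$ & metric, norm, distance, Levi-Civita connection\\
$\Phi_f(t,t_0,\cdot)$, $T\Phi_f$ & flow of $f$ and its pushforward\\
$x(t)$, $y(t)$ & solutions of \eqref{sys}, \eqref{avg} with $x(t_0)=y(t_0)=x_0$\\
$\sn_K$ & solution of $u''+Ku=0$, $u(0)=0$, $u'(0)=1$\\
$\cn_K$ & derivative of $\sn_K$\\
$h=\epsilon T$ & period in the slow time $\epsilon t$\\
$\eta=\lambda h$ & contraction over one period\\
$a=hV^2/(2\pi\lambda)$ & square of the length scale of the error\\ \hline
\end{tabular}
\end{table}

A set $\Omega\subset M$ is called \emph{convex} if any two of its points are joined by at least one minimizing geodesic of $M$ that lies in $\Omega$. In particular $M$ itself is convex.

\begin{definition}\label{def}
Let $V>0$ and $\lambda\ge0$. The system \eqref{sys} is \emph{$(V,\lambda)$-contracting} on a nonempty closed convex set $\Omega$ if $\Omega$ is forward invariant under \eqref{sys} and \eqref{avg}, and
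\begin{equation}\label{con}
|f(x,t)|\le V,\qquad \ip{\nabla_\xi f(\cdot,t)}{\xi}\le-\lambda|\xi|^2,\qquad x\in\Omega,\ \xi\in T_xM,\ t\in\R .
\end{equation}
\end{definition}

By linearity $\hat f$ also satisfies \eqref{con}. The variational equation shows that at points of $\Omega$ the pushforwards of both flows have norm at most $e^{-\epsilon\lambda(t-t_0)}$ for $t\ge t_0$. By convexity both flows shrink distances in $\Omega$ by the same factor.

In the proofs we use the slow time. In other words, we take $\epsilon=1$ and let $f$ have period $h$.

\subsection{Geodesics in a Contraction Region}

Let $\gamma$ be a geodesic in $\Omega$. The derivative of $\ip{\gamma'}{f(\gamma,t)}$ along $\gamma$ is $\ip{\gamma'}{\nabla_{\gamma'}f}$. Hence, for every $t$ and all $\tau_1\le\tau_2$,
\begin{equation}\label{mono}
\ip{\gamma'(\tau_2)}{f(\gamma(\tau_2),t)}\le\ip{\gamma'(\tau_1)}{f(\gamma(\tau_1),t)}-\lambda(\tau_2-\tau_1)|\gamma'|^2 .
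\end{equation}
The same holds for $\hat f$. If $\lambda>0$, then \eqref{mono} shows that $\Omega$ has diameter at most $2V/\lambda$, so that it is compact, and that $\Omega$ contains no nonconstant closed geodesic. The latter fact makes a hypothesis on the injectivity radius unnecessary.

\begin{lemma}\label{rauch}
Suppose that \eqref{sys} is $(V,\lambda)$-contracting on $\Omega$ with $\lambda>0$, and that $M$ has sectional curvature at most $K\in\R$. Let $z\in\Omega$, and let $s\mapsto p(s)$ be a smooth curve in $\Omega$ such that $\rho(s)\doteq d(z,p(s))$ satisfies $0<\rho(s)<\pi/\sqrt K$, with no upper restriction if $K\le0$. Then the minimizing geodesic in $\Omega$ from $z$ to $p(s)$ is unique. Its unit initial vector $\nu(s)\in T_zM$ is smooth in $s$, and
\[
|\nu'(s)|\le |p'(s)|/\sn_K(\rho(s)).
\]
\end{lemma}

\begin{proof}
Small balls of $M$ are CAT($K$) \cite[Theorem II.1A.6]{BH}, and they meet $\Omega$ in convex sets. Thus $(\Omega,d)$ is a compact geodesic space which is locally CAT($K$). Such a space is CAT($K$) unless it contains an isometrically embedded circle \cite[Proposition II.4.16]{BH}. That circle would be a closed geodesic of $M$ in $\Omega$, so $\Omega$ is CAT($K$). This gives uniqueness. By compactness the initial vector $\rho(s)\nu(s)$ is then continuous in $s$.

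By Rauch's theorem $\exp_z$ is nonsingular at $\rho\nu$, so $\rho\nu$ is smooth in $s$. Moreover, its differential multiplies the lengths of vectors orthogonal to $\nu$ by at least $\sn_K(\rho)/\rho$. With the Gauss lemma this gives $|p'|\ge\sn_K(\rho)|\nu'|$.
\end{proof}

\subsection{Averaging Errors}

Let $\lambda>0$. By the contraction mapping theorem, \eqref{avg} has a unique equilibrium $\bar x$ in $\Omega$, and \eqref{sys} has a unique $T$-periodic solution $x^*$ in $\Omega$. Each attracts all solutions of its system in $\Omega$. We define the \emph{residual error} and the \emph{maximal error} by
\[
e_\infty\doteq\limsup_{t\to\infty}d(x(t),y(t))=\max_t d(x^*(t),\bar x),\qquad
e_{\max}\doteq\sup_{x_0\in\Omega,\ t_0\in\R}\ \sup_{t\ge t_0}d(x(t),y(t)).
\]
The residual error does not depend on $x_0\in\Omega$ or on $t_0$. A lower bound for it is therefore a lower bound for the infinite horizon error from every initial state in $\Omega$.

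Changes of the units of length and time preserve $\eta$, $e_\infty/\sqrt a$ and $e_{\max}/\sqrt a$, as well as the product of $a$ with any sectional curvature. Any two triples $(V,\lambda,h)$ with the same $\eta$ are related by such a change. We refer to this as \emph{rescaling}.

\section{Averaging without curvature bounds}

In this section no assumption is made on the curvature, the dimension or the injectivity radius of $M$. The distance function need not be smooth between the two solutions, and the proof does not differentiate it.

\subsection{Closeness of Solutions over One Period}

\begin{theorem}[One Period Estimate]\label{one}
Suppose that \eqref{sys} is $(V,\lambda)$-contracting on $\Omega$ with $\lambda\ge0$. Then for all $p,q\in\Omega$, all $t$ and all $\epsilon>0$,
\begin{equation}\label{step}
(1+\eta)\,d\big(\Phi_{\epsilon f}(t+T,t,p),\Phi_{\epsilon\hat f}(t+T,t,q)\big)^2\le(1-\eta)\,d(p,q)^2+c^2h^2V^2,
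\end{equation}
where $c=2$ in general and $c=1$ if $\hat f(q)=0$.
\end{theorem}

\begin{proof}
Let $\gamma:[0,1]\to\Omega$ be a minimizing geodesic from $q$ to $p$, with speed $L=d(p,q)$. Take $\alpha=0$ if $\hat f(q)=0$, and $\alpha=1/2$ otherwise. Define a release time $\sigma(\tau)$ and a curve $\Gamma(\tau)$ by
\[
\begin{aligned}
\sigma(\tau)&=t+h\tau/\alpha, & \Gamma(\tau)&=\Phi_{\hat f}(t+h,\sigma(\tau),\gamma(\tau)), && 0\le\tau<\alpha,\\
\sigma(\tau)&=t+h(1-\tau)/(1-\alpha), & \Gamma(\tau)&=\Phi_f(t+h,\sigma(\tau),\gamma(\tau)), && \alpha\le\tau\le1 .
\end{aligned}
\]
The first piece is absent if $\alpha=0$. Both formulas give $\gamma(\alpha)$ at $\tau=\alpha$. Hence $\Gamma$ is a piecewise smooth curve which joins the two points on the left of \eqref{step}.

We have $\partial_\sigma\Phi_f(t+h,\sigma,z)=-T\Phi_f\,f(z,\sigma)$, and likewise for $\hat f$. So $\Gamma'(\tau)$ is the pushforward, under the corresponding flow, of the vector
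\[
\zeta(\tau)=
\begin{cases}
\gamma'(\tau)-\dfrac h\alpha\,\hat f(\gamma(\tau)), & \tau<\alpha,\\[2mm]
\gamma'(\tau)+\dfrac h{1-\alpha}\,f(\gamma(\tau),\sigma(\tau)), & \tau>\alpha .
\end{cases}
\]
Thus $|\Gamma'|\le e^{-\lambda(t+h-\sigma)}|\zeta|$. On each piece $\sigma$ traverses one period at constant speed. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cs}
\Big(\int_0^1|\Gamma'|\,d\tau\Big)^2\le\int_0^1e^{-2\eta s}ds\int_0^1|\zeta|^2d\tau\le\frac1{1+\eta}\int_0^1|\zeta|^2d\tau .
\end{equation}
The bound $\int_0^1e^{-2\eta s}ds\le1/(1+\eta)$ used here is equivalent to $\tanh\eta\le\eta$.

Put $m=\ip{\gamma'(\alpha)}{\hat f(\gamma(\alpha))}$. For $\tau\ge\alpha$, apply \eqref{mono} to the vector field $f(\cdot,\sigma(\tau))$:
\[
\ip{\gamma'(\tau)}{f(\gamma(\tau),\sigma(\tau))}\le\ip{\gamma'(\alpha)}{f(\gamma(\alpha),\sigma(\tau))}-\lambda(\tau-\alpha)L^2 .
\]
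The first term on the right is evaluated at the fixed point $\gamma(\alpha)$, so its mean over $\tau\in[\alpha,1]$ is exactly $m$. Expanding $|\zeta|^2$, we obtain
\begin{equation}\label{right}
\int_\alpha^1|\zeta|^2d\tau\le(1-\alpha)(1-\eta)L^2+2hm+\frac{h^2V^2}{1-\alpha}.
\end{equation}
If $\alpha=0$, then $m=0$, and \eqref{cs} and \eqref{right} give \eqref{step} with $c=1$. If $\alpha=1/2$, then \eqref{mono} also gives $\ip{\gamma'(\tau)}{\hat f(\gamma(\tau))}\ge m+\lambda(\alpha-\tau)L^2$ for $\tau\le\alpha$. Hence
\begin{equation}\label{left}
\int_0^\alpha|\zeta|^2d\tau\le\alpha(1-\eta)L^2-2hm+\frac{h^2V^2}{\alpha}.
\end{equation}
The terms in $m$ cancel in the sum of \eqref{right} and \eqref{left}, and \eqref{step} follows with $c=2$.
\end{proof}

\subsection{Averaging on Finite and Infinite Horizons}

\begin{theorem}[Curvature-Free Averaging Theorem]\label{free}
Suppose that \eqref{sys} is $(V,\lambda)$-contracting on $\Omega$ with $\lambda\ge0$, and let $x_0\in\Omega$. Put $c=1$ if $\hat f(x_0)=0$, and $c=2$ otherwise. Then
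\begin{equation}\label{finite}
d(x(t),y(t))\le c\,\epsilon V\sqrt{T(t-t_0)},\qquad t\ge t_0 .
\end{equation}
If $0<\eta\le1/2$, then also
\begin{equation}\label{infinite}
d(x(t),y(t))\le c\,V\sqrt{\frac{\epsilon T}{2\lambda}}=c\sqrt{\pi a},\qquad t\ge t_0 .
\end{equation}
In that case $e_\infty\le\sqrt{\pi a}$ and $e_{\max}\le2\sqrt{\pi a}$.
\end{theorem}

\begin{proof}
Fix $s\in[0,h)$, and let $d_j$ be the distance between the solutions at the slow time $t_0+s+jh$. Then $d_0\le cVs$. Theorem \ref{one} gives $d_{j+1}^2\le d_j^2+c^2h^2V^2$. Hence $d_j^2\le c^2V^2h(s+jh)$, which is \eqref{finite}.

Now let $0<\eta\le1/2$ and $B=c^2\pi a$, so that $c^2h^2V^2=2\eta B$. Then $d_0^2\le B$. If $d_j^2\le B$, then $(1+\eta)d_{j+1}^2\le(1-\eta)B+2\eta B$, that is, $d_{j+1}^2\le B$. This proves \eqref{infinite}. The bound on $e_\infty$ follows by taking $x_0=\bar x$.
\end{proof}

\subsection{A rotating input on $SO(3)$}

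Give $SO(3)$ the bi-invariant metric in which the distance from the identity is the angle of rotation. Let $e_1,e_2,e_3$ be an orthonormal basis of $so(3)$ with $[e_3,e_1]=e_2$ and cyclically. Left invariant fields are Killing fields, so
\[
\dot x=\epsilon\,x\,(e_1\cos t+e_2\sin t),\qquad x(0)=I,
\]
is $(1,0)$-contracting on $SO(3)$. Its average is zero, and its solution is $x(t)=\exp(t(\epsilon e_1+e_3))\exp(-te_3)$. At $t=2\pi j$ this is a rotation through the angle $2\pi j(\sqrt{1+\epsilon^2}-1)$. For $j=\lfloor\epsilon^{-2}\rfloor$ and $\epsilon\to0$, the error tends to $\pi$, while the right side of \eqref{finite} tends to $2\pi$. Thus \eqref{finite} with $c=1$ cannot be improved by a constant factor greater than two.

\section{Infinite horizon averaging under a curvature bound}

For $\kappa\in(-\infty,\infty]$ define
\begin{equation}\label{G}
G(\kappa)\doteq
\begin{cases}
\text{the smallest positive root $D$ of }D\sn_\kappa(D)=1, & \kappa\le\pi/2,\\
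\sqrt\kappa, & \pi/2\le\kappa\le\pi,\\
\sqrt\pi, & \kappa\ge\pi .
\end{cases}
\end{equation}
For $0<\kappa\le\pi/2$ the number $\theta=\sqrt\kappa\,G(\kappa)$ solves $\theta\sin\theta=\kappa$ and lies in $(0,\pi/2]$. The function $G$ is continuous and nondecreasing, and $G(0)=1$.

Let $E_\infty(\kappa,\eta)$ be the supremum of $e_\infty/\sqrt a$ over all $(V,\lambda)$-contracting systems with $\epsilon\lambda T=\eta>0$, on all complete manifolds of sectional curvature at most $\kappa/a$. For $\kappa=\infty$ the curvature is unrestricted. Define $E_{\max}(\kappa,\eta)$ in the same way from $e_{\max}$. The following is the precise form of \eqref{law}.

\begin{theorem}[Sharp Averaging Error]\label{main}
For every $\kappa\in(-\infty,\infty]$,
\[
\lim_{\eta\to0}E_\infty(\kappa,\eta)=G(\kappa).
\]
If $\kappa\le\pi$, then also $\lim_{\eta\to0}E_{\max}(\kappa,\eta)=G(\kappa)$. If $\kappa>\pi$, then
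\[
\sqrt\pi\le\liminf_{\eta\to0}E_{\max}(\kappa,\eta)\le\limsup_{\eta\to0}E_{\max}(\kappa,\eta)\le2\sqrt\pi .
\]
These statements remain true if the dimension is fixed at any value $n\ge3$.
\end{theorem}

The upper bounds for $\kappa>\pi$ are contained in Theorem \ref{free}. Those for $\kappa\le\pi$ are given by the next theorem, and the lower bounds are proved in Section \ref{lower}.

\begin{theorem}\label{upper}
For every $\kappa\le\pi$ we have $\limsup_{\eta\to0}E_{\max}(\kappa,\eta)\le G(\kappa)$.
\end{theorem}

For the proof we need an estimate for oscillatory integrals which asymptotically retains the constant in Wirtinger's inequality. For an integer $N\ge1$ let
\[
k(\sigma)\doteq\frac{\max\{Nh-|\sigma-Nh|,\,0\}}{(Nh)^2}.
\]
This kernel is supported on $[0,2Nh]$ and is the convolution of the uniform probability density on $[0,Nh]$ with itself. Consequently the integral of an $h$-periodic function against $k$ equals its mean.

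\begin{lemma}\label{kernel}
Let $u$ be a continuous $h$-periodic function with values in the unit ball of a Euclidean space, and let $\bar u$ be its mean. Let $\nu$ be a $C^1$ function from $[0,2Nh]$ to the same space, with $|\nu'|\le\Lambda$. Then
\[
\Big|\int k\,\ip{u-\bar u}{\nu}\,d\sigma\Big|\le\Big(1+\frac2N\Big)\frac{\Lambda h}{2\pi}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the primitive of $u-\bar u$ with mean zero. The mean of $|u-\bar u|^2$ is at most $1$. By the Wirtinger and Cauchy--Schwarz inequalities, the mean of $|U|$ is at most $h/(2\pi)$. Integration by parts turns the integral into
\[
-\int k\ip U{\nu'}\,d\sigma-\int k'\ip U\nu\,d\sigma .
\]
The first term has modulus at most $\Lambda h/(2\pi)$. On each of the $2N$ periods in $[0,2Nh]$, $k'$ is a constant of modulus $(Nh)^{-2}$ and $U$ has integral zero. There we may subtract from $\nu$ its value at the left endpoint, which leaves a function bounded by $\Lambda h$. So the second term has modulus at most $2N(Nh)^{-2}\cdot\Lambda h\cdot h^2/(2\pi)=(2/N)\Lambda h/(2\pi)$.
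\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Rescale so that $V=a=1$. Then $h=2\pi\lambda$, the curvature is at most $\kappa$, and $\eta\to0$ means $h\to0$. Put $\rho_0=G(\kappa)$ if $\kappa\le\pi/2$, and $\rho_0=\pi/(2\sqrt\kappa)$ otherwise. In both cases
\begin{equation}\label{rho}
0<\rho_0\le G(\kappa),\qquad \frac1{\sn_\kappa(\rho_0)}=G(\kappa),\qquad\text{and }\ \rho_0\le\frac{\pi}{2\sqrt\kappa}\ \text{ if }\kappa>0 .
\end{equation}
Fix $D>G(\kappa)$ and let $r_0=D-\rho_0>0$. Take $N=\lceil h^{-1/2}\rceil$ and $w=2Nh$. Below, $o(1)$ denotes a quantity bounded by a function of $\kappa$, $D$ and $h$ alone which tends to zero with $h$. In particular $w=o(1)$ and $1/N=o(1)$. We assume $w<\rho_0$.

For solutions starting at any $x_0\in\Omega$, define the continuous function
\[
Q(t)\doteq\min_{z\in\Omega}\Psi(t,z),\qquad
\Psi(t,z)\doteq\int_0^wk(\sigma)\,d(x(t+\sigma),z)\,d\sigma+\frac{d(z,y(t))^2+r_0^2}{2r_0}.
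\]
Write $e(t)=d(x(t),y(t))$ and $r=d(z,y(t))$. Since $x$ has speed at most $1$, the triangle inequality gives
\begin{equation}\label{low}
\Psi(t,z)\ge e(t)-w+\frac{(r-r_0)^2}{2r_0}.
\end{equation}
Taking $z$ on a minimizing geodesic in $\Omega$ from $y(t)$ to $x(t)$, at distance $\min\{e(t),r_0\}$ from $y(t)$, gives
\begin{equation}\label{high}
Q(t)\le\max\{e(t),r_0\}+w .
\end{equation}
In particular $Q(t_0)<D$.

Suppose that $Q(t)=D$, and let $z$ be a minimizer. By \eqref{high}, $e(t)\ge D-w$. Then \eqref{low} gives $(r-r_0)^2\le4r_0w$, so $r=r_0+o(1)$. The function $\rho(\sigma)\doteq d(x(t+\sigma),z)$ varies by at most $w$ on $[0,w]$, and its integral against $k$ is $D-r_0+o(1)$. Hence
\[
\rho(\sigma)=\rho_0+o(1),\qquad 0\le\sigma\le w .
\]
For small $h$, Lemma \ref{rauch} and \eqref{rho} now show that the unit vector $\nu(\sigma)\in T_zM$ pointing to $x(t+\sigma)$ satisfies $|\nu'|\le G(\kappa)+o(1)$.

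We let $z$ move with the averaged flow. Put $z_s=\Phi_{\hat f}(s,0,z)\in\Omega$, so that $Q(t+s)\le\Psi(t+s,z_s)$ for $s\ge0$. Contraction gives $d(z_s,y(t+s))\le e^{-\lambda s}r$. By the first variation formula and \eqref{mono}, the upper right derivative of $d(x(t+\sigma+s),z_s)$ at $s=0$ is at most
\[
-\lambda\rho(\sigma)+\ip{f(z,t+\sigma)-\hat f(z)}{\nu(\sigma)} .
\]
The difference quotients are bounded by $2$, so Fatou's lemma allows us to integrate this bound against $k$. Apply Lemma \ref{kernel} in $T_zM$ and recall that $h/(2\pi)=\lambda$. We obtain
\begin{align*}
\limsup_{s\downarrow0}\frac{Q(t+s)-Q(t)}s
&\le-\lambda\int k\rho\,d\sigma-\frac{\lambda r^2}{r_0}+\lambda\big(G(\kappa)+o(1)\big)\\
&=-\lambda\big(D-G(\kappa)+o(1)\big).
\end{align*}
This is negative for all $h$ below a threshold that depends only on $\kappa$ and $D$.

For such $h$ the function $Q$ never exceeds $D$. Indeed, if $Q(t_2)>D$, then the upper right derivative of $Q$ would be nonnegative at the last time before $t_2$ at which $Q=D$. By \eqref{low}, $e(t)\le D+w$ for all $t\ge t_0$. Since $D>G(\kappa)$ was arbitrary, the theorem follows.
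\end{proof}

\section{Lower bounds on space forms and on a given manifold}\label{lower}

We now construct systems which attain $G(\kappa)$.

\begin{theorem}\label{example}
Let $n\ge3$, $\kappa\in(-\infty,\infty]$ and $0<D_0<G(\kappa)$. There is $\eta_0>0$ with the following property. For all positive $V,\lambda,T,\epsilon$ with $\epsilon\lambda T\le\eta_0$, there is a $T$-periodic $(V,\lambda)$-contracting system on a convex subset of an $n$ dimensional space form of curvature at most $\kappa/a$ for which
\[
e_\infty\ge D_0\sqrt a .
\]
\end{theorem}

Forward invariance will be obtained from the next lemma. It is a smooth version of the usual projection of a vector field onto the tangent cones of a convex set.

\begin{lemma}\label{layer}
Let $\Omega$ be a compact convex domain with smooth boundary, and let $C$ be a compact subset of its interior. Let $f$ be a smooth periodic vector field, defined near $\Omega$, which satisfies \eqref{con} with constants $V_1,\lambda_1$. If $V>V_1$ and $0<\lambda<\lambda_1$, then there is a smooth compactly supported field $\tilde f$ on $M$, of the same period, which equals $f$ on $C$ and defines a $(V,\lambda)$-contracting system on $\Omega$.
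\end{lemma}

\begin{proof}
Let $\psi$ be the signed distance to $\partial\Omega$, negative inside, and let $\nu$ be its gradient on a fixed collar of the boundary. Convexity gives $\Hess\psi\ge0$ on $\partial\Omega$. On the collar put
\[
\phi=\ip f\nu,\qquad m=\tfrac12\Big(\phi+\sqrt{\phi^2+(V-V_1)^2}\Big).
\]
With $\phi_+=\max\{\phi,0\}$ we have $\phi_+<m\le\phi_++V-V_1$. Also $m\ge m_0>0$ by compactness and periodicity. Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi(0)=1$. On $[-1,0]$ it satisfies $0\le\chi\le1$ and $\chi\le\chi'$. For small $\ell>0$ set
\[
\tilde f=f-\chi(\psi/\ell)\,m\,\nu
\]
near $\Omega$, and cut this field off outside a neighborhood of $\Omega$. It equals $f$ on $C$ when $\ell$ is small.

On $\partial\Omega$ we have $\ip{\tilde f}\nu=\phi-m<0$. So $\Omega$ is forward invariant under the system and under its average. On $\Omega$, subtracting $\chi\phi_+\nu$ from $f$ does not increase its norm, whence $|\tilde f|\le V$.

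Finally, let $\xi$ be a unit vector at a point with $-\ell\le\psi\le0$, and put $s=\ip\nu\xi$. There is a constant $C_1$, independent of $\ell$, such that
\begin{align*}
\ip{\nabla_\xi(\tilde f-f)}\xi&=-\frac{\chi'm}{\ell}s^2-\chi\,dm(\xi)\,s-\chi m\Hess\psi(\xi,\xi)\\
&\le\chi\Big(-\frac{m_0}\ell s^2+C_1|s|+C_1\ell\Big)\le\Big(\frac{C_1^2}{4m_0}+C_1\Big)\ell .
\end{align*}
This is at most $\lambda_1-\lambda$ for small $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
By continuity of $G$, choose $\kappa'<\min\{\kappa,\pi\}$ with $D\doteq G(\kappa')>D_0$. Then choose $\delta\in(0,1/4)$ so small that
\begin{equation}\label{delta}
a'\doteq\frac{(1+2\delta)^2}{1-2\delta}\qquad\text{satisfies}\qquad\kappa'a'\le\kappa,\quad D>D_0\sqrt{a'} .
\end{equation}
Let $M$ be the simply connected $n$ dimensional space form of curvature $\kappa'$, and write $\sn=\sn_{\kappa'}$, $\cn=\cn_{\kappa'}$. If $\kappa'>0$, then $\sqrt{\kappa'}D<\pi$ by \eqref{G}.

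\medskip\noindent\emph{Step 1: a screw motion.}
Put
\[
(b,\omega)=
\begin{cases}
\Big(\dfrac1{\sqrt2\cn(D/2)},\ \dfrac1{\sqrt2\sn(D/2)}\Big), & \kappa'\le\pi/2,\\[3mm]
(1,\sqrt{\kappa'}), & \pi/2<\kappa'<\pi,
\end{cases}
\]
and $J(v)\doteq b\cn(v)+i\omega\sn(v)\in\mathbb C$. With $\mathbb C$ regarded as the Euclidean plane, we claim that
\begin{equation}\label{J}
\ip{J'(v)}{iJ(v)}=b\omega=D\quad\text{for all }v,\qquad |J(v)|\le1\quad\text{for }|v|\le D/2 .
\end{equation}
The identity $\cn^2+\kappa'\sn^2=1$ gives $\ip{J'}{iJ}=b\omega$ and $|J|^2=b^2+(\omega^2-\kappa'b^2)\sn^2$. For $\kappa'>\pi/2$ this proves \eqref{J}. For $\kappa'\le\pi/2$ we have $b\omega=1/\sn(D)=D$. Moreover $\omega^2\ge\kappa'b^2$, because $\cn^2(D/2)-\kappa'\sn^2(D/2)=\cn(D)\ge0$. So on $[-D/2,D/2]$ the function $|J|$ is largest at the endpoints, where it equals $1$.

Take Fermi coordinates $(v,\zeta,u)\in\R\times\mathbb C\times\R^{n-3}$ about a unit speed geodesic, using a parallel orthonormal frame. We call this geodesic the axis, and we work near its segment
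\[
S=\{(v,0,0):|v|\le D/2\},\qquad p=(-D/2,0,0),\quad q=(D/2,0,0).
\]
Then $d(p,q)=D$. Along the axis the coordinate frame is orthonormal and the Christoffel symbols vanish. The rotations $R_\theta(v,\zeta,u)=(v,e^{i\theta}\zeta,u)$ and the reflection $u\mapsto-u$ are isometries.

Let $e_0,e_1,e_2$ be the unit vectors at the origin in the directions of $v$, $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. On a simply connected space form, the value and the skew-symmetric covariant derivative of a Killing field can be prescribed at one point, and they determine the field. Let $X$ be the Killing field which at the origin satisfies
\[
X=be_1,\qquad\nabla_\xi X=\omega\big(\ip\xi{e_0}e_2-\ip\xi{e_2}e_0\big).
\]
By uniqueness $(R_\pi)_*X=-X$. Likewise $X$ is invariant under $u\mapsto-u$, hence tangent to $\{u=0\}$. Along the axis $X$ is a Jacobi field, so there $X=(0,J(v),0)$. The skew-symmetry of $\nabla X$ then gives, for the components of $X$ on $\{u=0\}$,
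\begin{equation}\label{X}
X^v(v,\zeta)=-\ip{J'(v)}\zeta+O(|\zeta|^2),\qquad X^\zeta(v,\zeta)=J(v)+O(|\zeta|).
\end{equation}

\medskip\noindent\emph{Step 2: the system and its periodic solution.}
Let $W$ be the vector field with components $-(v+D/2,\zeta,u)$. It is invariant under $R_\theta$, it vanishes at $p$, and $\nabla W=-I$ along the axis. For small $\mu>0$ define, in slow time,
\begin{equation}\label{f}
f_\mu(\cdot,t)\doteq(R_{t/\mu})_*X+\mu W .
\end{equation}
This field has period $h=2\pi\mu$. Since $(R_\pi)_*X=-X$, its average is $\mu W$, which has the equilibrium $p$.

A curve $t\mapsto R_{t/\mu}(v,\mu z,0)$, with $v\in\R$ and $z\in\mathbb C$ constant, solves $\dot x=f_\mu(x,t)$ if and only if
\[
X^\zeta(v,\mu z)-\mu^2z-iz=0,\qquad \mu^{-1}X^v(v,\mu z)-(v+D/2)=0 .
\]
By \eqref{X} these equations extend smoothly to $\mu=0$, where they read
\[
J(v)-iz=0,\qquad-\ip{J'(v)}z-(v+D/2)=0 .
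\]
The first has an invertible derivative in $z$ and gives $z=-iJ(v)$. By \eqref{J} the second then becomes $D/2-v=0$. So $(v,z)=(D/2,-iJ(D/2))$ is a nondegenerate solution. By the implicit function theorem, $f_\mu$ has for small $\mu$ an $h$-periodic solution $x_\mu$, and $x_\mu(t)\to q$ uniformly in $t$ as $\mu\to0$.

\medskip\noindent\emph{Step 3: the contraction region.}
By \eqref{J} and continuity, $S$ has a neighborhood, invariant under the rotations $R_\theta$, on which
\[
|X|\le1+\delta,\qquad\ip{\nabla_\xi W}\xi\le-(1-\delta)|\xi|^2 .
\]
Consider a chart in which minimizing geodesics are straight segments. For $\kappa'<0$ this is the Klein model, for $\kappa'=0$ the identity, and for $\kappa'>0$ the central projection of the open hemisphere centered at the origin. That hemisphere contains $S$ because $\sqrt{\kappa'}D<\pi$. Let $\Omega$ be a thin solid ellipsoid in this chart which lies in the above neighborhood and contains $S$ in its interior. Then $\Omega$ is convex and does not depend on $\mu$.

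Each $(R_\theta)_*X$ is a Killing field. Hence $f_\mu$ satisfies \eqref{con} on $\Omega$ with
\[
V_1=1+\delta+O(\mu),\qquad\lambda_1=(1-\delta)\mu .
\]
For small $\mu$, apply Lemma \ref{layer} with $C$ the union of $\{p\}$ and the orbit of $x_\mu$. We obtain a system which is $(1+2\delta,(1-2\delta)\mu)$-contracting on $\Omega$. It still has the periodic solution $x_\mu$, and its average still vanishes at $p$. By uniqueness $x^*=x_\mu$ and $\bar x=p$. Therefore $e_\infty\to D$ as $\mu\to0$.

For this system $a=a'$, while $\eta=2\pi(1-2\delta)\mu^2$ takes every sufficiently small positive value. The theorem follows from \eqref{delta} by rescaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{example} gives $\liminf_{\eta\to0}E_\infty(\kappa,\eta)\ge G(\kappa)$ in each dimension $n\ge3$. Since $E_\infty\le E_{\max}$, the assertions follow from Theorem \ref{upper} when $\kappa\le\pi$, and from Theorem \ref{free} when $\kappa>\pi$.
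\end{proof}

\begin{remark}
The construction explains the two transitions in \eqref{law}. The oscillation produces a drift along the axis proportional to $b\omega$. For $\kappa\le\pi/2$ this product is limited only by the speed at the two ends of $S$. For $\kappa\ge\pi/2$ the speed constraint is active on all of $S$; in dimension three $X$ is then a Hopf field. As $\kappa$ increases to $\pi$, the points $p$ and $q$ become antipodal, and the example meets the bound of Theorem \ref{free}.
\end{remark}

\begin{remark}
After rescaling, $\Omega$ has diameter of order $\sqrt a$. In $\R^n$ this can be avoided. By the Debrunner--Flor theorem \cite{DF}, a monotone map from a subset of $\R^n$ into a closed ball extends to a monotone map from $\R^n$ into the same ball. Apply this to $-X|_\Omega$ and mollify with an even kernel of small support. Since $X$ is affine, it is unchanged near $S$. Step 3 can then be carried out on the ball of radius $\delta/(2\mu)$ about $p$. In the original units this radius is a multiple of $V/\lambda$ which depends only on $\delta$.
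\end{remark}

The flat example can be placed in any manifold. This gives the best uniform version of \cite[Theorem 5]{TNTD} for contracting systems on a given state space, such as $SO(3)$.

\begin{theorem}\label{fixed}
Let $M$ be a complete manifold of dimension $n\ge3$ whose sectional curvature is bounded above, for instance a compact one. Fix $V,\lambda,T>0$. As $\epsilon\to0$, the suprema of $e_\infty$ and of $e_{\max}$ over all $T$-periodic $(V,\lambda)$-contracting systems on convex subsets of $M$ are both equal to
\[
(1+o(1))\,V\sqrt{\frac{\epsilon T}{2\pi\lambda}} .
\]
\end{theorem}

\begin{proof}
Since $a\to0$, for every $\kappa>0$ the curvature of $M$ is at most $\kappa/a$ when $\epsilon$ is small. The upper bound follows from Theorem \ref{upper} and the continuity of $G$ at $0$.

For the lower bound, fix $\delta\in(0,1/4)$ and define $a'$ as in \eqref{delta}. Take the field $f_\mu$ and the ellipsoid $\Omega\subset\R^n$ constructed above for $\kappa'=0$, where $D=1$. Define $\mu$ by $2\pi(1-2\delta)\mu^2=\epsilon\lambda T$, and put $\varrho=\sqrt{a/a'}$. Both $\mu$ and $\varrho$ are constant multiples of $\sqrt\epsilon$.

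Identify $(v,\zeta,u)$ with normal coordinates at a fixed point of $(M,\varrho^{-2}g)$. On any fixed coordinate ball this metric differs from the Euclidean one by $O(\varrho^2)=O(\mu^2)$ in the $C^1$ norm. Minimizing geodesics between points of $\Omega$ stay in a fixed coordinate ball. On that ball the quadratic form defining $\Omega$ has a positive definite Riemannian Hessian when $\epsilon$ is small. So $\Omega$ is convex in $M$. In the new metric $f_\mu$ satisfies \eqref{con} on $\Omega$ with
\[
V_1=1+\delta+O(\mu),\qquad\lambda_1=(1-\delta)\mu-O(\mu^2).
\]
The average of $f_\mu$ and the solution $x_\mu$ do not depend on the metric. Lemma \ref{layer} therefore gives a $(1+2\delta,(1-2\delta)\mu)$-contracting system of period $2\pi\mu$ on $(M,\varrho^{-2}g)$ with $e_\infty=1+o(1)$.

Rescaling yields a $T$-periodic $(V,\lambda)$-contracting system on $(M,g)$ with $e_\infty=(1+o(1))\sqrt{a/a'}$. Finally $a'\to1$ as $\delta\to0$.
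\end{proof}

Each system constructed in this section is smooth and compactly supported. Its average has an exponentially stable equilibrium $\bar x$ in the interior of $\Omega$, with the local Lyapunov function $d(\cdot,\bar x)^2$. It therefore satisfies the hypotheses of \cite[Theorem 5]{TNTD}. Theorem \ref{fixed} shows that the constant and the range of $\epsilon$ in that $O(\epsilon)$ estimate cannot both be chosen in terms of $(M,g)$, $V$, $\lambda$ and $T$ alone.

\subsection{An example with overshoot}\label{ex2}

The following elementary example shows why Definition \ref{def} excludes overshoot. Fix $\lambda>0$ and $\beta\in(0,1)$. Let $\omega=2\pi/h\ge2\lambda$, and consider in slow time
\[
\dot x_1=-\omega x_1+\cos\omega t,\qquad\dot x_2=-\lambda x_2+\beta\omega x_1\cos\omega t
\]
on the rectangle $|x_1|\le1/\omega$, $|x_2|\le\beta/\lambda$. The rectangle is forward invariant, and the vector field has norm at most $3$ on it. Over a time $s$, the transition matrix has diagonal entries $e^{-\omega s}$ and $e^{-\lambda s}$, and one off-diagonal entry of modulus at most $2\beta e^{-\lambda s}$. Hence this flow and the averaged flow both multiply distances by at most $(1+2\beta)e^{-\lambda s}$.

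The averaged system has its equilibrium at the origin. The periodic solution has $\omega x_1=(\cos\omega t+\sin\omega t)/2$, so the mean of its second component is $\beta/(4\lambda)$. Thus $e_\infty\ge\beta/(4\lambda)$, however small $h$ is.

\end{document}
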